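# Memory–Regret Tradeoffs for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to learn from pairwise comparisons among $K$ arms, assuming only a Condorcet winner. In traditional multi-armed bandits, a constant number of words gives nearly optimal regret. We show that dueling bandits need polynomial memory. For horizons $K\le T\le K^2$, the minimax regret with $M$ words is $\sqrt{KT}+(K/M)^{1/3}T^{2/3}$ up to a factor $K^{o(1)}$. The upper bound is attained by a Sieved Challenges (SC) algorithm, which represents large sets of arms by short lists of opponents. The lower bound applies to every algorithm with a bounded state, even with random access to the arms. Moreover, for polynomial horizons $T\ge K^2$, coming within a polylogarithmic factor of the optimal gap-dependent regret requires $K^{2/3-o(1)}$ bits.

## 1 Introduction

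In the dueling bandit problem [1], a learner repeatedly selects two arms and observes which one is preferred. The most common assumption is that one arm, the Condorcet winner, beats every other arm. With unrestricted memory, the regret is well understood: it is $O(\sqrt{KT})$ in the worst case and $O(H\log T)$ on an instance whose inverse gaps sum to $H$ [2]. The algorithm attaining these bounds stores statistics for every arm, which is costly when there are many arms.

In traditional multi-armed bandits (MAB), such storage is unnecessary. A constant number of words gives the optimal gap-dependent regret up to a logarithmic factor [3], because a single estimate of the best mean suffices to discard any poor arm quickly.

We ask whether the same is possible in dueling bandits. The difficulty is that a poor arm may lose only to the winner, while many arms remain plausible winners. A learner that cannot remember these arms must either search for them repeatedly or risk playing poor arms for a long time. We show that this difficulty cannot be avoided, and we quantify it. Our contributions are the following.

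- We propose the SC algorithm, which uses $O(M)$ words and has regret $T^{o(1)}\big(\sqrt{KT}+(K/M)^{1/3}T^{2/3}\big)$.
- We prove a matching lower bound for all $M$ when $K\le T\le K^2$. In this range, about $\sqrt{T/K}$ words are necessary and sufficient for nearly minimax regret. With constant memory, the optimal regret is $\tilde\Theta(K^{1/3}T^{2/3})$.
- For $T\ge K^2$, we prove that regret $\gamma H$ requires $\Omega\big(K^{2/3}/(\gamma^3\log^2K)\big)-\log T$ bits. Hence the guarantee of [3] does not extend to dueling bandits.

## 2 Related Work

Under the Condorcet assumption, RUCB [4] and RMED [5] obtain logarithmic regret by keeping statistics for all pairs. Running two adversarial bandit algorithms against each other reduces the storage to $O(K)$ numbers. This gives $\tilde O(\sqrt{KT})$ regret [6], and both optimal rates when the learners are Tsallis-INF [2]. Logarithmic space has recently been achieved under Lipschitz structure [7]. We know of no earlier memory–regret tradeoff under the Condorcet assumption alone.

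For MAB, the closest work is [3], which achieves regret $O(H\log T\log(1/\Delta_{\min}))$ with $O(1)$ words. Streaming models, e.g., [8, 9], restrict the order in which arms can be accessed, and their lower bounds depend on this restriction. We impose no such restriction. In prediction with experts, polylogarithmic memory gives sublinear regret against oblivious adversaries, while adaptive adversaries force polynomial memory [10]. Our lower bounds need no adversary, as the preference matrix is fixed in advance.

Several of our tools come from earlier work. Pruning a set against a random sample goes back to Clarkson [11], and random seed sets were used for batched dueling bandits under transitivity in [12]. Charging the self-comparisons of a non-winner to an independently drawn second candidate, as in our Lemma 3, appears in [13]. Our lower bounds use the method of Borodin and Cook [14], which divides a computation into windows and takes a union bound over their starting states. The second lower bound is related to tradeoffs for finding many collisions [15].

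## 3 System Model

There are $K\ge3$ arms and a known horizon $T\ge K$. At each time-slot, the learner compares two arms, possibly equal. Arm $i$ wins against arm $j$ with probability $p_{ij}=1-p_{ji}$, independently of the past. We say that $i$ beats $j$ by $x$ if $p_{ij}=1/2+x$, and that the two arms are tied if $p_{ij}=1/2$.

A Condorcet instance has an arm $w$ with $\Delta_j:=p_{wj}-1/2>0$ for all $j\ne w$. Let $\Delta_w=0$ and $H=\sum_{j\ne w}1/\Delta_j$. Each comparison consists of two *plays*, one for each selected arm. If arm $j$ receives $N_j$ plays in total, the regret is
$$R(T)=\tfrac12\sum_j\Delta_j\,\mathbb E[N_j].$$

An algorithm *uses $B$ bits* if all it retains between time-slots is a state in $\{0,1\}^B$. Within a time-slot, it may use the current time, fresh randomness and unlimited computation. A *word* has $\lceil\log_2(KT)\rceil$ bits. Our lower bounds hold in this general model, while SC is an ordinary program whose working memory is also counted. Unless indicated, logarithms are natural.

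## 4 Sieved Challenges

### 4.1 SC Algorithm

SC keeps one champion and challenges it with random arms. A challenger is screened before it enters a long comparison. We first describe the screening.

**Tests.** Let $\Lambda=4\log T$. A test of $k$ against $j$ at scale $g\in(0,1]$ compares them $\lceil\Lambda/g^2\rceil$ times. We say that $k$ *refutes* $j$ if it wins at least a fraction $(1+g)/2$ of these comparisons. The regret of a test is at most $\Lambda(\Delta_k+\Delta_j)/g^2$.

**Sieves.** A sieve consists of a base set, which is either all arms or a stored list, followed by a sequence of rules. Each rule has a scale and a stored list $X$ of arms:

- $\mathrm{Drop}(X)$ rejects an arm if some member of $X$ refutes it.
- $\mathrm{Keep}(X)$ rejects an arm unless it refutes some member of $X$.

An arm is accepted if it belongs to the base set and passes every rule. Rules are applied in order, with fresh tests, until the first rejection. A *pass* applies the sieve to each of the $K$ arms. $\mathrm{Sample}(A,\theta)$ makes a pass over the sieve $A$ and stores each accepted arm independently with probability $\theta$.

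Let $\rho=2^{\lceil\sqrt{\log T\log\log T}\rceil}$ and $J=\lceil\log_2K\rceil$. For a depth $h\ge1$, define
$$\eta=\rho^{-h},\qquad g_l=\rho^{-l},\qquad \phi_l=\eta/g_l\qquad(0\le l\le h).$$
Algorithm 1 removes most arms with gap at least $g_l$ from a sieve $A$ of *nominal size* $n$. Its auxiliary sieve $D$, of nominal size $n'$, holds the arms that may still refute many members of $A$.

> **Algorithm 1: $\mathrm{Clean}(A,n,l)$.** New tests and rules have scale $g_l$.
>
> 1. If $l=0$, return $A$. Otherwise set $A\leftarrow\mathrm{Clean}(A,n,l-1)$, $D\leftarrow$ all arms, and $n'\leftarrow K$.
> 2. If $\phi_ln<1$, set $X\leftarrow\mathrm{Sample}(A,1)$ and $D\leftarrow\mathrm{Clean}(D,K,l-1)$. Make a pass over $D$, testing each accepted arm against every member of $X$. Return the sieve with no rules whose base set is the unrefuted part of $X$.
> 3. Otherwise, repeat:
>    - (a) $D\leftarrow\mathrm{Clean}(D,n',l-1)$.
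>    - (b) Set $\theta=\min\{1,2/(\phi_ln')\}$ and $F\leftarrow\mathrm{Sample}(D,\theta)$. Append $\mathrm{Drop}(F)$ to $A$.
>    - (c) If $\theta=1$, return $A$.
>    - (d) Set $Q\leftarrow\mathrm{Sample}(A,1/(\phi_ln))$. Append $\mathrm{Keep}(Q)$ to $D$, and set $n'\leftarrow n'/2$.

Step (a) is needed because the members of $F$ will be played often, so their own gaps must be small.

The procedure $\mathrm{Build}(h)$ runs $\mathrm{Clean}(\text{all arms},K,h)$ with two checks. Let $Z=4J(J+2)^h$ and $b=2Z$.

- A list sampled at level $l$ may contain at most $2b/\phi_l$ arms.
- Just before a rule is appended to a sieve, a fresh pass over that sieve may accept at most $b$ times its nominal size.

As soon as a check fails, $\mathrm{Build}(h)$ erases its data and starts again.

Algorithm 2 gives the complete method. Here $\Gamma$ is the quantity in Lemma 2 below.

> **Algorithm 2: SC with $O(M)$ words.** Stop whenever the horizon is reached.
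>
> 1. Let $h^*$ be the largest $h\ge0$ with $\rho^h\le\min\{M/\Gamma,\sqrt{T/K}\}$, or $0$ if there is none. Let $S_0$ be all arms, and $S_h\leftarrow\mathrm{Build}(h)$ for $1\le h\le h^*$.
> 2. Set $\eta^*=\rho^{-h^*}$, $\epsilon=(K\eta^*/T)^{1/3}$, $I=\lceil\log_2(1/\epsilon)\rceil$ and $N=\lceil K/\epsilon\rceil$. Choose any champion $c$.
> 3. Repeat $N$ times:
>    - (a) Compare $c$ with itself $\lceil T/N\rceil$ times.
>    - (b) Draw a uniform arm $k$ and, independently, an integer $i\ge1$ with probability $2^{-i}$. If $i>I$, end this iteration.
>    - (c) Let $h(i)$ be the largest $h\le h^*$ with $\rho^h\le2^i$. If $S_{h(i)}$ accepts $k$, test $k$ against $c$ at scale $2^{-i}$. If $k$ refutes $c$, set $c\leftarrow k$.

### 4.2 Regret Analysis

**Theorem 1.** *For every $M\ge1$, SC uses $O(M)$ words, and on every Condorcet instance*
$$R(T)\le e^{O(\sqrt{\log T\log\log T})}\Big(\sqrt{KT}+(K/M)^{1/3}T^{2/3}\Big).$$
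*For $M=1$, it satisfies $R(T)=O(K^{1/3}T^{2/3}\log T)$.*

We first idealize the tests. By Hoeffding's inequality, each of the following properties fails with probability at most $T^{-2}$ in any one test:
$$w\text{ is not refuted;}\qquad w\text{ refutes }j\text{ at scale }g\text{ if }\Delta_j\ge g.\tag{1}$$
At most $T$ tests begin before the horizon. Coupling them with tests that always obey (1) therefore changes the regret by at most $1$. We assume (1) from now on. We also let the algorithm run beyond the horizon, which can only increase its regret.

Given the stored data, let $A(j)$ be the probability that a sieve $A$ accepts arm $j$. Define
$$|A|=\sum_jA(j),\qquad\Delta(A)=\sum_jA(j)\Delta_j,\qquad\mu_l(A)=\sum_{j:\Delta_j\ge g_l}A(j).$$
We use the same notation for lists. Let $\pi(A)$ be the expected regret of one pass over $A$, given the stored data. A random sieve of nominal size $n$ is *$l$-clean* if $\mathbb E|A|\le n$ and $\mathbb E\mu_i(A)\le J\phi_in$ for all $1\le i\le l$.

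Theorem 1 follows from three lemmas. They control the quality of the sieves, their cost, and the gap of the champion, respectively.

**Lemma 1.** *If $\mathbb E|A|\le n$, then $\mathrm{Clean}(A,n,l)$, run without the checks, returns an $l$-clean sieve. If $A(w)=1$, the returned sieve also accepts $w$ surely.*

The main point is that each iteration halves the expected size bound on $D$, while $w$ is likely to stay in $D$ as long as it refutes many members of $A$. The proof is in Appendix B.1.

**Lemma 2.** *There is a quantity $\Gamma=e^{O(\sqrt{\log T\log\log T})}\ge1$, depending only on $T$, with the following property. If $\rho^h\le T$, then $\mathrm{Build}(h)$ uses $O(\Gamma/\eta)$ words and has regret at most $\Gamma K/\eta$. Its output $S$ satisfies*
$$S(w)=1,\qquad\mathbb E\Delta(S)\le\Gamma K\eta,\qquad\mathbb E\pi(S)\le\Gamma K/\eta.$$

The proof is in Appendix B.2. The conclusions also hold for $S_0$, with $\eta=1$.

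**Lemma 3.** *Let $c_t$ be the champion at the start of iteration $t$. Then $\sum_{t=1}^N\mathbb E\Delta_{c_t}\le4K$.*

*Proof.* Iterations with $\Delta_{c_t}<\epsilon$ contribute at most $N\epsilon\le2K$. In any other iteration, some $1\le i\le I$ satisfies $2^{-i}\le\Delta_{c_t}<2^{1-i}$. The algorithm draws this $i$ together with $k=w$ with probability at least $\Delta_{c_t}/(2K)$. In that case $w$ is accepted and becomes the champion. By (1), it is never replaced, so this happens at most once. Hence these iterations contribute at most $2K$ in expectation. ∎

Appendix B.3 combines the lemmas to prove Theorem 1.

## 5 Lower Bounds

Throughout this section, the algorithm uses $B$ bits and $\bar B=B+\log T$.

### 5.1 Minimax Regret

**Theorem 2.** *There is an absolute constant $c>0$ such that every algorithm has a Condorcet instance with*
$$R(T)\ge c\max\Big\{\sqrt{KT},\ \min\big\{(K/\bar B)^{1/3}T^{2/3},\ K^2/\bar B\big\}\Big\}.$$

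The hard instance hides about $\bar B$ leaders, each of which beats its own random group of victims. Any leader could be the winner, so victims must be avoided. Any arm that is tied with all others could also be the winner, so such arms must be explored. We show that a learner unable to remember the leaders spends a constant fraction of this exploration on victims. The proof is in Appendix C.

The first term in the minimum is the smaller one when $\bar BT\le K^{5/2}$. It exceeds $\sqrt{KT}$ only when $\bar B<\sqrt{T/K}$. For $T\le K^2$, the second condition implies the first. Theorems 1 and 2 therefore give the following tradeoff.

**Corollary 1.** *Let $K\le T\le K^2$, and let $M$ exceed a suitable absolute constant. The minimax regret with $M$ words is*
$$K^{\pm o(1)}\Big(\sqrt{KT}+(K/M)^{1/3}T^{2/3}\Big).$$
*If $M$ is at most polylogarithmic in $K$, it is $\tilde\Theta(K^{1/3}T^{2/3})$.*

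For example, at $T=K^2$, constant memory raises the regret from $K^{3/2}$ to about $K^{5/3}$. Restoring the former rate takes about $\sqrt K$ words.

### 5.2 Gap-Dependent Regret

Theorem 2 uses instances with arbitrarily small gaps, on which $H$ is very large. A different construction is needed to rule out the guarantee of [3].

**Theorem 3.** *Let $T\ge K^2$ and $\gamma\ge1$. Suppose that $R(T)\le\gamma H$ on every Condorcet instance with $\min_{j\ne w}\Delta_j\ge K^{-2/3}$. Then, for an absolute constant $c>0$,*
$$\bar B\ge\frac{c\,K^{2/3}}{\gamma^3\log^2K}.$$

Suppose that $\log T=K^{o(1)}$. Then regret $H\,\mathrm{polylog}(KT)$ requires $K^{2/3-o(1)}$ bits, and polylogarithmic memory forces $\gamma\ge K^{2/9-o(1)}$.

The hard instance contains a few strong arms that are expensive to recognize. Many of them form couples in which one member beats the other surely. A learner with low regret must compare most couples directly, and doing so cheaply requires remembering many strong arms at once. The proof is in Appendix D.

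## 6 Conclusions and Future Work

We have shown that Condorcet dueling bandits, unlike traditional MAB, need polynomial memory for nearly optimal regret in both the minimax and the gap-dependent sense. For $T\le K^2$, we have determined the minimax tradeoff up to a subpolynomial factor.

Some gaps remain. We do not know whether that factor can be made polylogarithmic for all $M$, and our minimax bounds need not match when $T>K^2$. For gap-dependent regret, the required memory lies between our $K^{2/3-o(1)}$ bits and the $O(K)$ numbers stored in [2].

## References

[1] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.

[2] A. Saha, P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

[3] D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

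[4] M. Zoghi, S. Whiteson, R. Munos, M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. *ICML*, 2014.

[5] J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.

[6] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

[7] M. Sharma, S. Jain, V. Aggarwal, G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

[8] S. Assadi, C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

[9] Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.

[10] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

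[11] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[12] A. Agarwal, R. Ghuge, V. Nagarajan. Batched dueling bandits. *ICML*, 2022.

[13] H. Wu, X. Liu. Double Thompson sampling for dueling bandits. *NIPS*, 2016.

[14] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

[15] I. Dinur. Tight time-space lower bounds for finding multiple collision pairs and their applications. *EUROCRYPT*, 2020.

# Appendices

Symbols introduced in Appendices B, C and D are local to each.

## A Preliminaries

**Lemma 4.** *Suppose that each trial in a sequence succeeds with conditional probability at most $q$, given the past. Then the first $n$ trials contain more than $2qn+x$ successes with probability at most $e^{-x}$. Trials that never occur count as failures.*

*Proof.* The number $Y$ of successes satisfies $\mathbb Ee^Y\le(1+(e-1)q)^n\le e^{2qn}$. Apply Markov's inequality. ∎

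**Lemma 5.** *Let $P'$ be obtained from a preference matrix $P$ by replacing some ties of an arm $z$ with wins by $\tau\le1/4$. Let $a\ge1$ be an integer with $a\tau^2\le10^{-3}$. Stop the run after the comparison in which $z$ reaches $a$ plays, or at the horizon. Any event determined by the stopped run has probabilities under $P$ and $P'$ that differ by at most $0.1$.*

*Proof.* At most $a$ comparisons involve $z$, and each contributes at most $6\tau^2$ to the KL divergence. By the chain rule and Pinsker's inequality, the difference is at most $\sqrt{3a\tau^2}<0.1$. ∎

The next lemma is the only place where the memory bound is used.

**Lemma 6.** *Draw a random instance and divide the run into consecutive windows by a stopping rule. Suppose that the end of a window, and whether it is called bad, depend only on the instance and the comparisons in that window. Suppose also that, when the algorithm is started at any fixed time and state on a fresh random instance, its first window is bad with probability at most $\delta$. Then the expected number of bad windows in the full run is at most $T2^B\delta$.*

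*Proof.* Let $f(P,t,\sigma)$ be the probability of a bad window on instance $P$, starting at time $t$ in state $\sigma$. Given $P$, the time and state form a Markov chain, and each pair $(t,\sigma)$ starts at most one window. The conditional expected number of bad windows is therefore at most $\sum_{t,\sigma}f(P,t,\sigma)$. Average over $P$. ∎

## B Analysis of SC

### B.1 Proof of Lemma 1

Without the checks, the sequence of calls and their nominal sizes are deterministic. We use induction on $l$, and the case $l=0$ is immediate.

After Step 1, $A$ is $(l-1)$-clean. Appending rules only decreases acceptance probabilities, and replacing $A$ with $\mathrm{Sample}(A,1)$ preserves their expectations. Thus the output is $(l-1)$-clean. By (1), neither a Drop rule nor Step 2 can remove a surely accepted winner. It remains to bound $\mu_l$.

In Step 2, we have $D(w)=1$ by induction. Every member of $X$ with gap at least $g_l$ is then refuted, and $\mu_l=0$.

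For Step 3, put $\theta'=1/(\phi_ln)\le1$. We first show that the loop maintains $\mathbb E|D|\le n'$. Step (a) preserves this by induction. Let $r(k,j)$ be the probability that $k$ refutes $j$ at scale $g_l$. Condition on the data after Step (a), and put $d_j=\sum_kD(k)r(k,j)$. Arms enter $F$ independently, so the sieve $A'$ after Step (b) satisfies
$$\mathbb EA'(j)=A(j)\prod_k\big(1-\theta D(k)r(k,j)\big)\le A(j)e^{-\theta d_j}.$$
If $\theta<1$, the sieve $D'$ after Step (d) satisfies $D'(k)\le D(k)\sum_{j\in Q}r(k,j)$. Hence
$$\mathbb E|D'|\le\theta'\sum_jA(j)d_je^{-\theta d_j}\le\theta'|A|/\theta.$$
Removing the conditioning gives $\mathbb E|D'|\le\theta'n/\theta=n'/2$, as required.

The loop ends once $n'\le2$, if not before, so it has at most $J$ iterations. Let $x_t$ be the value of $\mu_l(A)$ when the $t$-th list $Q$ is drawn. Let $E_t$ be the event that this list contains no arm with gap at least $g_l$. Given the past, $E_t$ has probability at most $e^{-\theta'x_t}$.

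If no $E_t$ occurs, then $D(w)=1$ throughout, by (1) and induction. The last list $F$ is sampled with $\theta=1$, so it contains $w$, and the output has $\mu_l=0$. If $E_t$ occurs, the output has $\mu_l\le x_t$. Therefore
$$\mathbb E\mu_l\le\sum_t\mathbb E\big[x_te^{-\theta'x_t}\big]\le J/\theta'=J\phi_ln.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\kappa=(h+1)J\rho$. By grouping arms according to their gaps, an $(l-1)$-clean sieve of nominal size $n$ satisfies
$$\mathbb E\Delta(A)\le ng_{l-1}+\sum_{i=1}^{l-1}g_{i-1}J\phi_in\le\kappa ng_l\qquad(1\le l\le h).\tag{2}$$
In the same way, an $h$-clean sieve satisfies $\mathbb E\Delta(A)\le\kappa n\eta$.

Consider one attempt that performs the checks but continues regardless of their results. Lemma 1 applies to it. All nominal sizes lie in $[1,K]$.

**Checks and memory.** Each call makes at most $J+1$ recursive calls and $4J$ passes, including the checking passes. There are thus at most $Z$ passes in total, and at most $Z$ lists and $Z$ checks. A list sampled at level $l$ has expected length at most $2/\phi_l$. By Markov's inequality, each check fails with probability at most $1/b$, so all succeed with probability at least $1/2$. Until a check fails, each list has length at most $2b/\eta$. The memory is therefore $O(Z^2/\eta)$ words.

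**Cost of a rule.** Suppose that a rule with list $X$ and scale $g_l$ is appended to a sieve $C$ of nominal size $\nu$. Its contribution to the expected regret of any later pass is at most its *price*
$$\Lambda g_l^{-2}\big(|X|\Delta(C)+|C|\Delta(X)\big).$$
Both $C$ and the sieve from which $X$ was sampled are $(l-1)$-clean. By (2) and the sampling rates,
$$\mathbb E\Delta(C)\le\kappa\nu g_l,\qquad\mathbb E\Delta(X)\le2\kappa g_l/\phi_l.$$

The first check ensures $|X|\le2b/\phi_l$. In the second check, given $C$ and $X$, the number $Y$ of accepted arms has mean $|C|$ and variance at most $|C|$. If $|C|>2b\nu$, Chebyshev's inequality gives $\mathbb P(Y\le b\nu\mid C,X)\le4/|C|$. In every case, then,
$$|C|\,\mathbb P(Y\le b\nu\mid C,X)\le2b\nu.$$
Consequently the price, counted only when both checks succeed, has expectation at most
$$\Lambda g_l^{-2}\cdot6b\kappa\nu g_l/\phi_l\le6b\Lambda\kappa K/\eta.$$
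Let $\Pi$ be the sum of the counted prices. Then $\mathbb E\Pi\le12Z^2\Lambda\kappa K/\eta$.

**Total cost.** Up to the first failed check, the passes have expected regret at most $Z\,\mathbb E\Pi$. The only other tests are those in Step 2. There $D$ is built independently of $X$, and $n<1/\phi_l$. By (2), these tests cost at most $2\Lambda\kappa nK/g_l\le2\Lambda\kappa K/\eta$ per call. An actual attempt therefore has regret at most $14Z^3\Lambda\kappa K/\eta$.

Attempts are independent and succeed with probability at least $1/2$. Restarting at most doubles the regret, and conditioning on success at most doubles the bounds on $\mathbb E\Delta(S)$ and $\mathbb E\pi(S)$. It thus suffices to take $\Gamma\ge28Z^3\Lambda\kappa$ for all $K\le T$ and $h\le\log T/\log\rho$. As $J=O(\log T)$, this gives $\Gamma=e^{O(\sqrt{\log T\log\log T})}$. ∎

### B.3 Proof of Theorem 1

The sieves occupy $O(\Gamma\sum_{h=1}^{h^*}\rho^h)=O(M)$ words, and the remaining variables occupy $O(1)$ words. The choice of $h^*$ gives
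$$\sqrt{K/T}\le\epsilon\le\eta^*\le\rho\big(\Gamma/M+\sqrt{K/T}\big),\qquad K/\epsilon\le K\eta^*/\epsilon^2=T\epsilon.\tag{3}$$
We divide the regret into three parts.

*Construction.* By Lemma 2, building the sieves costs at most $2\Gamma K/\eta^*\le2\Gamma T\epsilon$.

*Champions.* Given the past, the champion's plays in iteration $t$ cost at most
$$\Delta_{c_t}\Big(\lceil T/N\rceil+\sum_{i\le I}2^{-i}\Lambda4^i\Big)\le\Delta_{c_t}\big(T\epsilon/K+1+4\Lambda/\epsilon\big).$$
By Lemma 3 and (3), the total is $O(\Lambda T\epsilon)$.

*Challengers and screening.* Put $\eta_i=\rho^{-h(i)}$, so that $2^{-i}\le\eta_i\le\max\{\rho2^{-i},\eta^*\}$. The challenger is uniform, so by Lemma 2 the expected cost per iteration is at most
$$\sum_{i\le I}2^{-i}\big(\Gamma/\eta_i+\Lambda4^i\Gamma\eta_i\big)\le\Gamma\big(2I\Lambda\rho+4\Lambda\eta^*/\epsilon\big).$$
Over $N\le2K/\epsilon$ iterations, this is $O(\Gamma\Lambda\rho(I+1)T\epsilon)$.

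By (3), $T\epsilon\le(\rho\Gamma)^{1/3}\big((K/M)^{1/3}T^{2/3}+\sqrt{KT}\big)$, which proves the first claim.

For $M=1$, we have $h^*=0$ and there is no screening. The last part then costs $O(\Lambda/\epsilon)$ per iteration. The total is $O(\Lambda T\epsilon)$ with $\epsilon=(K/T)^{1/3}$. ∎

## C Proof of Theorem 2

Let $R>0$ be the supremum of the regret over Condorcet instances. Put $\tau=20R/T$ and $a_0=\lfloor10^{-3}/\tau^2\rfloor$. If $\tau>1/100$, then $R=\Omega(T)$ and the theorem holds. We may thus assume $\tau\le1/100$, so that $a_0=\Theta(T^2/R^2)$.

### C.1 Tied Arms Must Be Explored

Let $z$ be tied with every arm in a matrix $P$. Let $P'$ make $z$ beat every other arm by $\tau$. Under $P'$, the other arms receive at most $2R/\tau=T/10$ plays in expectation. Hence $N_z\ge T$ with probability at least $0.9$. By Lemma 5,
$$\mathbb P_P(N_z\ge a)\ge0.8\quad\text{for every integer }1\le a\le\min\{a_0,T\}.\tag{4}$$

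When all arms are tied, (4) gives $0.8K\min\{a_0,T\}\le2T$. As $K\ge3$, it follows that $a_0\le2.5T/K$, and so $R=\Omega(\sqrt{KT})$.

### C.2 The Random Instance

Let $n=\lfloor K/2\rfloor$, $s=\lceil C_0\bar B\rceil$ and $m=16s$, where $C_0$ is a large absolute constant. If $n<32s$, then $K^2/\bar B=O(K)$, and the bound $R=\Omega(\sqrt{KT})$ already proves the theorem. Assume $n\ge32s$, and put $a=\min\{a_0,\lfloor n/4\rfloor\}$.

Fix a set $V$ of $n$ arms, and let $U$ contain the others. Independently, make each arm of $V$ a *leader* with probability $m/n$, and put each pair of $V\times U$ in a graph $G$ with probability $1/m$. A leader beats each of its neighbors by $1/2$. All other pairs are tied. An arm of $U$ is a *victim* if some leader beats it.

Fix an instance and a leader. Replacing this leader's ties with wins by $x>0$ makes it the Condorcet winner. The law of the run is continuous in $x$. Letting $x\to0$ shows that the victims of this leader receive at most $4R$ plays in expectation. Summing over leaders and averaging over instances, we obtain
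$$\mathbb E[\text{plays of victims}]\le4mR.\tag{5}$$

### C.3 Exploration Hits Victims

Within a window, give each $j\in U$ the weight
$$u_j=\min\{1,(\text{plays of }j\text{ in the window})/a\}.$$
A window ends, and is *complete*, when $\sum_ju_j\ge s$. The last window may instead be cut off by the horizon. Every window has total weight at most $s+2\le2s$. A complete window is *bad* if its victims have total weight less than $s/40$.

**Lemma 7.** *From any fixed time and state, the first window is bad with probability at most $(K+2)e^{-s/40}$.*

*Proof.* Say that $j\in U$ *closes* when $u_j$ reaches $1$ or the window ends, whichever comes first. Call $j$ *uncertain* if, when it closes, at least $m/8$ leaders have not yet been compared with it.

We first show that all arms are likely to be uncertain. When a pair $(v,j)\in V\times U$ is first compared, reveal whether it belongs to $G$. If it does, *expose* $v$ by revealing whether it is a leader. This information determines the law of the outcomes. Given the history, unexposed arms therefore remain independent leaders with probability $m/n$.

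An arm $j$ is compared with at most $nu_j$ arms of $V$. So at most $2sn=mn/8$ pairs are revealed. By Lemma 4, at most $n/2$ arms are exposed, except with probability $e^{-n/4}$.

When $j$ closes, it has been compared with at most $a\le n/4$ arms of $V$. If at most $n/2$ arms are exposed at that time, at least $n/4$ arms of $V$ are unexposed and have not been compared with $j$. By the Chernoff bound, they contain fewer than $m/8$ leaders with conditional probability at most $e^{-m/32}$. Hence all arms of $U$ are uncertain, except with probability $e^{-n/4}+Ke^{-m/32}$.

We now reveal the instance in a different order. Reveal all leaders at the start, and reveal each pair when it is compared. When $j$ closes, reveal all remaining pairs containing $j$. Arms that close simultaneously are processed in index order.

Just before this last revelation, the final weight $u_j$ is known, and so is whether $j$ is uncertain. Let $Y_j$ indicate that $j$ is a victim. For an uncertain arm, the conditional probability that $Y_j=1$ is at least $1-(1-1/m)^{m/8}>1/10$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, the conditional expectation of $e^{-u_jY_j}$ is at most $e^{-u_j/20}$. Iterating over the closings gives
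$$\mathbb E\exp\Big(\sum_{j\text{ uncertain}}\big(u_j/20-u_jY_j\big)\Big)\le1.$$
If the window is bad and all arms are uncertain, the exponent exceeds $s/40$. This has probability at most $e^{-s/40}$. Adding the failure probabilities proves the lemma. ∎

For large $C_0$, Lemmas 6 and 7 show that the expected number of bad windows is at most $1/2$.

Each arm of $U$ is tied with all arms with probability $(1-1/n)^n\ge1/4$. By (4), at least $n/5$ arms of $U$ receive $a$ or more plays, in expectation. Each such arm has total weight at least $1$ over all windows. The expected number of complete windows that are not bad is therefore at least
$$\frac n{10s}-\frac32\ge\frac n{20s}.$$
Each of them contains at least $sa/40$ plays of victims. By (5), $4mR\ge na/800$.

If $a=\lfloor n/4\rfloor$, this gives $R=\Omega(K^2/\bar B)$. If $a=a_0$, it gives $R^3=\Omega(KT^2/\bar B)$. ∎

## D Proof of Theorem 3

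### D.1 The Random Instance

Let $s=\lceil C_0\bar B\rceil$ and $\beta=C\gamma$, where $C_0$ and $C$ are large absolute constants. Define
$$m=K^{2/3}/\beta,\qquad q=m/K,\qquad\epsilon=\beta K^{-1/3},\qquad\tau=K^{-2/3}.$$
Suppose that the conclusion of the theorem fails. By choosing $c$ small after $C_0$ and $C$, we obtain
$$\beta^2s\log^2K\le c'm\tag{6}$$
for any desired absolute constant $c'>0$. In particular, $K$ and $m$ are large, $\tau\le\epsilon\le K^{-1/9}\le1/8$, and $q\le1/40$.

Independently, make each arm *strong* with probability $q$ and *weak* otherwise, and put each pair of distinct arms in a graph $G$ with probability $1/m$. Every strong arm beats every weak arm by $\epsilon$. An edge of $G$ is *active* if both its ends are strong, and then the end with the smaller index beats the other by $1/2$. All other pairs are tied.

A *couple* is an active edge that shares no arm with another active edge. The expected number of couples is at least
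$$\binom K2\frac{q^2}m(1-2/K)^{K-2}\ge m/16.$$
Call the instance *regular* if its number $Y$ of strong arms is at most $2m$. When $Y>2m$, there are at most $Y/2\le(Y-m)^2/m$ couples, and the last quantity has expectation at most $1$. Regular instances therefore contribute at least $m/20$ to the expected number of couples.

### D.2 Couples Must Be Compared

Call a comparison *early* if, after it, the weak arms have received at most $60Km/C$ plays in total.

**Lemma 8.** *In a regular instance, each couple is compared early with probability at least $0.6$.*

*Proof.* Fix a couple $\{u,v\}$. Let $P^u$ and $P^v$ be the instance with this edge oriented in favor of $u$ and of $v$, respectively. One of them is the given instance.

Obtain $\tilde P^u$ from $P^u$ by making $u$ beat every strong arm outside the couple by $\tau$. Then $u$ is the Condorcet winner, all its gaps are at least $\tau$, and
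$$H\le K/\epsilon+2m/\tau=3K^{4/3}/\beta.$$
By the regret guarantee and Markov's inequality, $\sum_j\Delta_jN_j\le60K^{4/3}/C$ with probability at least $0.9$ under $\tilde P^u$. Let $a=\lfloor10^{-3}K^{4/3}\rfloor$. For large $C$, this event has three consequences:

- Every comparison is early.
- $N_v\le120K^{4/3}/C<a$.
- The arms other than $u$ receive at most $60K^2/C\le T$ plays, so $N_u\ge T\ge a$.

Let $E_u$ be the event that $u$ reaches $a$ plays in an early comparison after which $v$ has fewer than $a$ plays. By Lemma 5, $E_u$ has probability at least $0.8$ under $P^u$. Likewise, $E_v$ has probability at least $0.8$ under $P^v$. The two events are disjoint, so $E_u$ has probability at most $0.2$ under $P^v$.

Run the algorithm on $P^u$ and $P^v$ with shared randomness, so that the runs agree until $u$ and $v$ are compared. Unless this happens early, the early comparisons coincide, and the runs agree on whether $E_u$ occurs. It must therefore happen early with probability at least $0.6$. ∎

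Averaging over instances, we conclude that
$$\mathbb E[\text{number of couples compared early}]\ge0.03m.\tag{7}$$

### D.3 A Window Finds Few Couples

End a window when it contains at least $Ks$ plays of weak arms, or at the horizon. Every window then contains at most $2Ks$ such plays. Call a window *bad* if more than $404s$ distinct active edges are compared in it.

**Lemma 9.** *From any fixed time and state, the first window is bad with probability at most $5e^{-s}$.*

*Proof.* We generate the outcomes from richer observations. Each play of an arm produces an independent Bernoulli *signal*, with mean $1/2+2\epsilon$ if the arm is strong and $1/2$ if it is weak. To *expose* an arm is to reveal its type. Arms are exposed one at a time, each at most once, in two ways.

- *By an edge.* When a pair is first compared, we begin by revealing whether it belongs to $G$. If it does, both its arms are exposed.
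- *By signals.* An arm is exposed as soon as the likelihood ratio of its signals, strong against weak, exceeds $2$.

The outcome on an active edge is determined by the indices. On any other pair $(i,j)$, with signals $X_i$ and $X_j$, let $i$ win with probability $(1+X_i-X_j)/2$. This produces the correct outcome distribution.

The likelihood of the history factorizes over the types of the arms. One signal multiplies a likelihood ratio by at most $1+4\epsilon\le3/2$, so the ratio is at most $3$ at exposure. Each exposure therefore reveals a strong arm with conditional probability at most $3q/(1-q)\le4q$.

We now apply Lemma 4 five times, each time with $x=s$.

**Weak arms exposed by edges.** Condition on the types. The window compares at most $2Ks$ pairs containing a weak arm. By Lemma 4, at most $4s/q+s$ of them belong to $G$. Thus at most $y_1=10s/q$ weak arms are exposed by edges.

**Weak arms exposed by signals.** Again condition on the types, and draw all signal sequences in advance. For a weak arm and $\lambda\ge1$, the likelihood ratio of one signal has $\lambda$-th moment at most $\cosh(4\epsilon\lambda)\le e^{8\epsilon^2\lambda^2}$. Take $\lambda=3\log K$ and $k=1/(72\epsilon^2\log K)$. By Doob's inequality, the ratio exceeds $2$ within the first $\lfloor k\rfloor$ signals with probability at most $2^{-\lambda}e^{8k\epsilon^2\lambda^2}\le1/K$.

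By Lemma 4, this happens for at most $2+s$ weak arms. Any other weak arm needs more than $k$ plays to be exposed by signals. The total is at most
$$2+s+2Ks/k\le y_2:=150\beta s\log K/q.$$

**Strong arms.** Fix one of the two kinds of exposure, and let $y\in\{y_1,y_2\}$ be its bound. By Lemma 4, the first $\lceil4y\rceil$ exposures of this kind reveal at most $40qy+s\le2y$ strong arms. The window cannot contain all these exposures, since more than $y$ of them would then be weak. Hence the window exposes at most $401s$ strong arms by edges, and at most $L=O(\beta s\log K)$ strong arms in total.

**Active edges.** When an active edge is first compared, either it exposes a strong arm or both its ends are already known to be strong. The first case occurs at most $401s$ times. For the second, the window compares at most $L^2$ new pairs of arms known to be strong, and each belongs to $G$ with conditional probability $1/m$. By Lemma 4 and (6), at most $2L^2/m+s\le3s$ of them do. The total is at most $404s$. ∎

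The early comparisons lie within the first $60m/(Cs)+1$ windows. There are at most $K$ couples, so by Lemmas 6 and 9, bad windows contribute at most $5KT2^Be^{-s}\le1$ couples in expectation when $C_0$ is large. Therefore
$$\mathbb E[\text{number of couples compared early}]\le404\,(60m/C+s)+1.$$
For large $C$ and small $c'$, the right side is less than $0.03m$. This contradicts (7) and proves Theorem 3. ∎
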